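# The Critical Number of Selected Features in Graph Regularized Models with an $\ell_{2,0}$ Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized NMF with an $\ell_{2,0}$ constraint keeps $k$ of $p$ features, guided by a graph on the samples. We ask how small $k$ can be before the kept features are noise, and how far the graph lowers this value. For two Gaussian clusters and a block model graph with signal-to-noise ratio $\tau$, the critical value is $(1-\tau)_+k_0$, where $k_0$ is explicit. Below it, every $\ell_{2,0}$-constrained model selects almost only noise, whatever its objective on the kept features. Above it, a quadratic graph filter selects almost only informative features. We also determine the threshold of the Laplacian penalty. When the graph consists of random within-cluster edges with mean degree $d\le1$, the best value is $(1-d)k_0$, while the optimally tuned rank-one Laplacian model needs $(1-d/2)k_0$. It obtains exactly half of the possible saving.

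## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a matrix $X$, with $p$ features as rows and $n$ samples as columns, by a product $WH$. Graph regularized NMF [2] also asks the columns of $H$ to vary slowly along a graph on the samples. Wang and Min [1] added the constraint that $W$ have at most $k$ nonzero rows. Their model, GNMF-$\ell_{20}$, therefore selects $k$ features. We call $k$ the *budget*.

Their experiments suggest that the graph matters most at small budgets. On the LIBRAS data with $k=5$, they report a normalized mutual information of 48.6% with the graph and 23.9% without it. At $k=90$ the figures are 64.5% and 59.0%. In their synthetic experiment the graph is side information, made of random edges inside the true clusters. This leads to a question:

*How small can the budget be before the selected features are noise, how much does the graph lower this critical budget, and does the Laplacian penalty lower it as far as possible?*

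We answer it for a two-cluster version of that experiment, in which we also allow wrong edges. There are $s$ informative features, with cluster means $\pm\mu$. The graph has mean degree $d$ and reliability $\eta$. Put

$$
\tau=d\eta^2,\qquad k_0=\frac{4\big(\sqrt{\log(p/k)}-\sqrt{\log(s/k)}\big)^2}{n\mu^4}.
$$

For budgets $k\le s$, which may be bounded or polynomial in $p$, we prove the following.

1. If $k/k_0$ stays below $1-\tau$, a vanishing fraction of the selected features is informative. This holds for every rule whose output is unchanged by deleting unselected features. If also $ks\le p^{1-\varepsilon}$, no informative feature is selected at all (Theorem 2).
2. We find the exact threshold of quadratic graph filters (Theorem 1). A filter built from graph distances succeeds as soon as $k/k_0$ stays above $(1-\tau)_+$.
3. We find the exact threshold of rank-one GNMF-$\ell_{20}$, which is suboptimal (Theorem 3). For within-cluster graphs, its loss is shared by all such rules that use the graph only spectrally (Theorem 4).

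## 2 Related work

This section recalls the model and the closest known thresholds.

### 2.1 GNMF with an $\ell_{2,0}$ constraint

Let $A$ be the adjacency matrix of the graph and $L$ its Laplacian. Let $\|W\|_{2,0}$ be the number of nonzero rows of $W$. We consider

$$
\begin{gathered}
\min_{W\in\mathbb R_+^{p\times r},\,H\in\mathbb R_+^{r\times n}}\ \tfrac12\|X-WH\|_F^2+\lambda\operatorname{Tr}(HLH^T)\\
\text{s.t. }\ \|W\|_{2,0}\le k,\quad \|W\|_F=1 .
\end{gathered}\tag{1}
$$

This is the model of [1] with a normalization of $W$ added. Without one, the graph term can be scaled away [3].

### 2.2 Thresholds in sparse and graph models

Rates for feature selection in sparse mixtures were studied in [4]. For sparse PCA, searching over subsets smaller than the true support was proposed in [5, 6].

The closest work is that of Ben Arous, Wein and Zadik [7]. For one quadratic objective in the spiked Wigner model, they identify the range of useful budgets up to constant factors and study the landscape in that range. The computational lower bounds for sparse clustering in [8], and with labelled samples as side information in [9], rest on the low-degree conjecture. These works have no graph on the samples. Our bound is unconditional, has the exact constant, and covers all objectives at once.

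Two special cases agree with known formulas. Without a graph and with $k=1$, our threshold has the form of the boundary of the maximum test [10]. Without a graph and with $k=s$, it corresponds to the all-or-nothing threshold of [11, 12].

For $\tau<1$ the graph alone cannot be reliably distinguished from an Erdős–Rényi graph [13]. The quantity $1-\tau$ is familiar from community detection with dense features, where the signal-to-noise ratios of the graph and the features add [14, 15].

### 2.3 Borrowed tools

The counting step of Lemma 1 is the symmetry argument behind the sampling lemma [16] and stable compression schemes [17]. Lemma 3 extends the second moment computation of [13]. Distance matrices were used for community detection in [18]. Lemma 5 combines a second moment bound with concentration, following Frieze [19].

## 3 Proposed framework

We first define the data and the class of selection rules. We then give an optimal rule and prove the threshold.

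### 3.1 Data and stable selectors

Fix $d\ge0$ and $\eta\in[0,1]$. The label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, the edges are independent, with

$$
\mathbb P(A_{uv}=1\mid\sigma)=\frac dn(1+\eta\sigma_u\sigma_v).
$$

The case $\eta=1$ has only within-cluster edges, as in [1]. The case $d=0$ has no graph.

An unknown set $S$ of $s$ features is informative. The raw data matrix $Y$ has rows

$$
y_i=\mu\,\mathbb 1\{i\in S\}\,\sigma+z_i\in\mathbb R^n,
$$

where the $z_i$ are independent standard Gaussian vectors, independent of $(\sigma,A)$. To obtain the input of (1), we center each row and add a common offset:

$$
x_i=\Pi y_i+\omega\mathbf 1,\qquad \Pi=I-\mathbf 1\mathbf 1^T/n,\qquad \omega\ge\log p .
$$

To allow random tie-breaking, each feature also carries a *key*. The keys are i.i.d. and independent of everything else.

**Definition 1.** A *selector with budget $k$* is a measurable rule that takes the graph and an unordered set of features (rows with their keys) and returns at most $k$ of them. It is *stable* if, almost surely, deleting unselected features leaves its output unchanged. It may depend on all numerical parameters of the model.

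Maximizing any score $\Psi(A,Y_T)$ over $k$-sets $T$ is stable, if ties are broken by the sum of uniform keys. This includes (1) for every $r$ and $\lambda$, because the best value of (1) with $W$ supported on $T$ is $\frac12\|X\|_F^2$ minus a function of $(A,Y_T)$. It also includes other losses, other penalties, and graphs rebuilt from the kept features. Greedy forward selection is stable too.

Write $\hat T$ for the selected set. We say that it *succeeds* if $|\hat T\cap S|/k\to1$ in probability, and that it *fails* if $|\hat T\cap S|/k\to0$ in probability.

### 3.2 Proposed algorithm based on graph distances

For a set $T$ of features, put $y_T=|T|^{-1/2}\sum_{i\in T}y_i$, and define $z_T$ likewise. A *filter* is a nonzero symmetric $n\times n$ matrix $M$ computed from $A$. It gives $T$ the score $y_T^TMy_T$. Its *gain* is

$$
\Gamma(M)=\frac{(\sigma^TM\sigma)^2}{n\|M\|_F^2}.
$$

The identity has gain one. For a fixed depth $D$ we use the filter

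$$
(M_D)_{uv}=\eta^{\operatorname{dist}(u,v)}\,\mathbb 1\{\operatorname{dist}(u,v)\le D\},\qquad 0^0=1 .
$$

> **Algorithm 1.** Input: $Y$, $A$, $\eta$, $k$, $D$.
> 1. Compute $M_D$ by breadth-first search.
> 2. Compute $G=YM_DY^T$.
> 3. Return a $k$-set $T$ that maximizes $\sum_{i,j\in T}G_{ij}=k\,y_T^TM_Dy_T$.

Algorithm 1 is stable. Step 3 searches $\binom pk$ sets, so a smaller critical budget also lowers the exponent of its running time.

### 3.3 Threshold analysis

**Assumption 1.** As $p\to\infty$, we have $1\le k\le s$ and

$$
k=p^{\beta+o(1)},\qquad s=p^{\alpha+o(1)},\qquad n=p^{\nu+o(1)},\qquad k/k_0\to\kappa\in(0,\infty),
$$

where $0\le\beta\le\alpha<1$ and $\nu>\beta$.

This assumption holds throughout. Put

$$
a=\sqrt{1-\beta},\qquad b=\sqrt{\alpha-\beta},\qquad \Lambda=k\log p,\qquad \gamma=k\mu^2 .
$$

Then

$$
n\gamma^2/4=\big(\kappa(a-b)^2+o(1)\big)\Lambda .\tag{2}
$$

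Both $\gamma$ and $\Lambda/n$ decay like a power of $p$, hence faster than any power of $1/\log n$. In particular $\mu\to0$, and $X$ is entrywise positive with high probability (w.h.p.).

We write $\|M\|$ for the spectral norm. Brackets $\langle\cdot\rangle$ denote the average over independent samples $\sigma,\sigma^1,\sigma^2,\dots$ from the conditional law of the labels given $A$. For a set $\mathcal G=\mathcal G(A)$ of label vectors, define

$$
f_t(y)=\big\langle \mathbb 1\{\sigma\in\mathcal G\}\,e^{\sqrt t\,\sigma^Ty-tn/2}\big\rangle .
$$

The norm $\|f_t\|_q$ is taken under the standard Gaussian law on $\mathbb R^n$.

**Lemma 1 (Symmetry bound).** Let $\hat T$ come from a stable selector with budget $k$. For $U\subset S$ with $|U|=j\in[1,k]$, and for $q>1$,

$$
\mathbb P(\hat T\cap S=U,\ \sigma\in\mathcal G\mid A)\le\|f_{j\mu^2}\|_q\Big(\frac k{p-s}\Big)^{j(1-1/q)} .
$$

*Proof.* Fix $A$. Let $\mathcal E$ be the event that the selector, run on the features in $S^c\cup U$ only, selects all of $U$. By stability, $\hat T\cap S=U$ implies $\mathcal E$.

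Let $\mathbb Q$ be the law under which these $p-s+j$ rows are all pure noise. Under $\mathbb Q$ the features are exchangeable, and the output contains at most $\binom kj$ sets of size $j$. Hence

$$
\mathbb Q(\mathcal E)\le\binom kj\Big/\binom{p-s+j}j\le\Big(\frac k{p-s}\Big)^j .
$$

Given $\sigma$, the density of these rows with respect to $\mathbb Q$ is $e^{\sqrt t\,\sigma^Ty_U-tn/2}$ with $t=j\mu^2$. Therefore

$$
\mathbb P(\mathcal E,\ \sigma\in\mathcal G\mid A)=\mathbb E_{\mathbb Q}[f_t(y_U)\mathbb 1_{\mathcal E}].
$$

Since $y_U$ is standard Gaussian under $\mathbb Q$, Hölder's inequality finishes the proof. ∎

The next three lemmas bound $\|f_t\|_q$ with the sharp exponent. Let $\mathcal T$ be the Poisson($d$) Galton–Watson tree in which the root has a uniform label and each child copies its parent's label with probability $(1+\eta)/2$.

**Lemma 2 (Local averages).** Fix $D$. Consider a function of the labelled depth-$D$ neighborhood of a vertex, bounded by a power of the size of that neighborhood. Its average over the vertices converges in probability to its mean on $\mathcal T$. In particular,

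$$
\frac{\sigma^TM_D\sigma}n\to\Gamma_D,\qquad\frac{\|M_D\|_F^2}n\to\Gamma_D,\qquad\text{where }\Gamma_D=\sum_{l=0}^D\tau^l .
$$

Moreover, $1\le\|M_D\|\le(\log n)^{D+1}$ w.h.p.

*Proof.* Explore the graph from two fixed vertices and replace binomial offspring by Poisson offspring. This standard coupling [13] makes the two labelled neighborhoods equal, w.h.p., to those of independent copies of $\mathcal T$. Neighborhood sizes are dominated by a branching process with $\mathrm{Bin}(n,2d/n)$ offspring, so all their moments are bounded. The mean of the average therefore converges, and its variance tends to zero.

Generation $l$ of $\mathcal T$ has mean size $d^l$, and each of its labels has correlation $\eta^l$ with the root. It contributes $\eta^{2l}d^l=\tau^l$ to both limits.

Finally, $M_D$ has unit diagonal, its norm is at most its largest row sum, and the maximum degree is at most $\log n$ w.h.p. ∎

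Fix $m\ge2$. For $I\subset\{1,\dots,m\}$ with $|I|\ge2$, let $R_I=\sum_u\prod_{i\in I}\sigma^i_u$. Let $R$ be the vector of all the $R_I$.

**Lemma 3 (Overlaps).** Let $0<\rho<1-\tau$. There are a constant $\delta>0$ and a random variable $K=K(A)$, bounded in probability, such that:

(i) $\big\langle e^{\rho\|R\|^2/(2n)}\,\mathbb 1\{\|R\|\le\delta n\}\big\rangle\le K$;

(ii) $\langle e^{\rho V^2/(2n)}\rangle\le K$ whenever $V=R_I$, or $V=(\sigma^1)^TB\sigma^2$ for a matrix $B$ with $\|B\|\le1$.

*Proof.* Let $\mathbb P_0$ be the Erdős–Rényi law with edge probability $\pi=d/n$. Let $\mathcal L_\sigma$ be the density of $A$ given $\sigma$ with respect to $\mathbb P_0$, and let $\mathcal L$ be its average over uniform $\sigma$.

With $e_i=\eta\sigma^i_u\sigma^i_v$, the pair $u<v$ contributes to $\mathbb E_0\prod_i\mathcal L_{\sigma^i}$ the factor

$$
\pi\prod_i(1+e_i)+(1-\pi)\prod_i\Big(1-\frac{\pi e_i}{1-\pi}\Big)=1+\pi\sum_{|I|\ge2}\prod_{i\in I}e_i+O(n^{-2}).
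$$

We have $\sum_{u<v}\prod_{i\in I}e_i=\eta^{|I|}(R_I^2-n)/2\le\eta^2R_I^2/2$. So the product of all the factors is at most $Ce^{\tau\|R\|^2/(2n)}$. For any fixed function $F\ge0$ of $\sigma^1,\dots,\sigma^m$, Bayes' rule now gives

$$
\mathbb E\big[\mathcal L^{m-1}\langle F\rangle\big]=\mathbb E_0\big[\mathcal L^m\langle F\rangle\big]\le C\,\mathbb E_{\rm unif}\big[Fe^{\tau\|R\|^2/(2n)}\big].\tag{3}
$$

Also $\mathbb P(\mathcal L\le\varepsilon)=\mathbb E_0[\mathcal L\mathbb 1\{\mathcal L\le\varepsilon\}]\le\varepsilon$. Thus $\langle F\rangle$ is bounded in probability whenever the right side of (3) is bounded.

(i) Under the uniform law, $R$ is a sum of $n$ i.i.d. bounded centered vectors with identity covariance. Choose $\rho'\in(\rho+\tau,1)$. Bernstein's inequality, applied along a fine finite net of directions, gives constants $\delta,C$ with

$$
\mathbb P_{\rm unif}(\|R\|\ge x)\le Ce^{-\rho'x^2/(2n)}\qquad(0\le x\le\delta n).
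$$

Integrating this tail bounds the right side of (3) for the function in (i).

(ii) With two samples, Hoeffding's inequality gives the same tail for all $x$. So (ii) holds for $R_{12}$.

For the other choices of $V$, let $w=\langle\sigma^{\otimes2l}\rangle$, a vector with entries in $[-1,1]$. Then $\langle R_{12}^{2l}\rangle=\|w\|^2$, while

$$
\langle R_I^{2l}\rangle=\sum_{\mathbf u}w_{\mathbf u}^{|I|}\le\|w\|^2,\qquad\big\langle((\sigma^1)^TB\sigma^2)^{2l}\big\rangle=w^TB^{\otimes2l}w\le\|w\|^2 .
$$

Summing the exponential series proves (ii). ∎

**Lemma 4 (Moments of the likelihood ratio).** Let $\tau<1$, $q>1$ and $\Gamma'>1/(1-\tau)$. There are sets $\mathcal G(A)$ with $\mathbb P(\sigma\in\mathcal G)\to1$, and $K=K(A)$ bounded in probability, such that for large $p$

$$
\|f_t\|_q\le K\exp\big((q-1)\Gamma'nt^2/4\big)\qquad\text{for all }0<t\le\gamma .
$$

*Proof.* Put $\Gamma=1/(1-\tau)$ and fix an integer $m>q$. Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ will depend only on $q,m,\tau$. Choose $D$ with $\Gamma-\Gamma_D<\varepsilon$, and write $M=M_D$.

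If $\big|\|M\|_F^2-\Gamma n\big|\le\varepsilon n$ and $\|M\|\le(\log n)^{D+1}$, let

$$
\mathcal G=\{\sigma:|\sigma^TM\sigma-\Gamma n|\le\varepsilon n\}.
$$

Otherwise let $\mathcal G$ be empty, in which case $f_t=0$. Lemma 2 gives $\mathbb P(\sigma\in\mathcal G)\to1$.

We compare $f_t$ with $g(z)=\exp\big(\frac t2(z^TMz-\operatorname{Tr}M)\big)$. Since $f_t^q=(f_t^mg^{q-m})^{q/m}(g^q)^{1-q/m}$, Hölder's inequality gives

$$
\mathbb E_zf_t^q\le\big(\mathbb E_z[f_t^mg^{q-m}]\big)^{q/m}\big(\mathbb E_zg^q\big)^{1-q/m}.\tag{4}
$$

For a fixed real $c$ and $\|v\|^2\le m^2tn$, Gaussian integration gives

$$
\begin{aligned}
\log\mathbb E_z[e^{v^Tz}g^c]&=-\tfrac12\log\det(I-ctM)-\tfrac{ct}2\operatorname{Tr}M+\tfrac12v^T(I-ctM)^{-1}v\\
&=\tfrac{c^2t^2}4\|M\|_F^2+\tfrac12\|v\|^2+\tfrac{ct}2v^TMv+o(nt^2).
\end{aligned}\tag{5}
$$

The error is uniform in $t\le\gamma$ because $\gamma\|M\|^2\to0$. Taking $v=0$ and $c=q$, we get

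$$
\mathbb E_zg^q\le\exp\big((\Gamma q^2+O(\varepsilon))nt^2/4\big).\tag{6}
$$

Next expand $f_t^m$ over $m$ samples, and use (5) with $c=q-m$ and $v=\sqrt t\sum_i\sigma^i$. The definition of $\mathcal G$ controls the diagonal terms of $v^TMv$. We obtain

$$
\mathbb E_z[f_t^mg^c]\le\exp\big((\Gamma(c^2+2cm)+O(\varepsilon))nt^2/4\big)\,\langle e^J\rangle,
$$

where

$$
J=\sum_{i<i'}\big(tR_{ii'}+ct^2(\sigma^i)^TM\sigma^{i'}\big).
$$

Apply Lemma 3 with $\rho=1/(\Gamma+\varepsilon)$. Call the samples *regular* if $\|R\|\le\delta n$ and $|(\sigma^i)^TM\sigma^{i'}|\le\varepsilon n$ for all $i\ne i'$.

For regular samples, the inequality $tR_{ii'}\le\rho R_{ii'}^2/(2n)+nt^2/(2\rho)$ gives

$$
J\le\frac{\rho\|R\|^2}{2n}+\big(\Gamma m(m-1)+O(\varepsilon)\big)\frac{nt^2}4 .
$$

Lemma 3(i) then bounds their contribution to $\langle e^J\rangle$.

By Lemma 3(ii) and Markov's inequality, irregular samples have conditional probability at most $CKe^{-c'n/\|M\|^2}$ for some $c'>0$. We always have $J\le C\gamma n$, and $\gamma\|M\|^2\to0$. So irregular samples contribute at most $K$ for large $p$.

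Since $c^2+2cm+m(m-1)=q^2-m$, it follows that

$$
\mathbb E_z[f_t^mg^{q-m}]\le2K\exp\big((\Gamma(q^2-m)+O(\varepsilon))nt^2/4\big).\tag{7}
$$

Insert (6) and (7) into (4), and note that

$$
\frac qm(q^2-m)+\Big(1-\frac qm\Big)q^2=q(q-1).
$$

Taking $q$-th roots and choosing $\varepsilon$ small proves the lemma. ∎

We now turn to quadratic scores. Put $\Delta=2\sqrt{n\Lambda}$ and $\xi(y)=(y^TMy-\operatorname{Tr}M)/\Delta$.

**Lemma 5 (Scores of noise).** Let $M$ be deterministic and symmetric, with $\|M\|_F^2=n$ and $\|M\|\le(\log n)^C$.

(i) Let $Z$ be an $n\times2$ standard Gaussian matrix and $\Xi=(Z^TMZ-\operatorname{Tr}(M)I_2)/\Delta$. Uniformly for bounded $u\ge0$,

$$
\mathbb P(\|\Xi\|_F\ge u)\le e^{-(u^2-o(1))\Lambda}.
$$

(ii) Let $F$ be a set of at least $k$ features with $|F|/k=p^{c^2+o(1)}$, where $c\ge0$. Then

$$
\max_{T\subset F,\,|T|=k}\xi(z_T)\ge c-o_{\mathbb P}(1).
$$

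*Proof.* (i) For a symmetric $2\times2$ matrix $B$, the variable $\Delta\operatorname{Tr}(B\Xi)$ is a centered Gaussian quadratic form with matrix $B\otimes M$. For a standard normal $g$ we have $\log\mathbb Ee^{w(g^2-1)}=w^2+O(|w|^3)$ near $w=0$. Since $2\Lambda/\Delta=\sqrt{\Lambda/n}$ and $\|M\|\sqrt{\Lambda/n}\to0$, diagonalization gives

$$
\log\mathbb Ee^{2\Lambda\operatorname{Tr}(B\Xi)}=(\|B\|_F^2+o(1))\Lambda\tag{8}
$$

uniformly for bounded $B$. Chernoff's bound, applied along an arbitrarily fine finite net of unit matrices $B$, proves (i).

(ii) If $c=0$, any single $T$ will do, by (i). Otherwise fix $0<u<c$. By (8) and the Gärtner–Ellis theorem,

$$
\mathbb P(\xi(z_T)>u)=e^{-(u^2+o(1))\Lambda}.
$$

Suppose $|T\cap T'|=j=xk$. Then $(z_T,z_{T'})$ has the law of $(Zv,Zv')$ for unit vectors with $v^Tv'=x$. In this representation,

$$
\xi(z_T)+\xi(z_{T'})=\operatorname{Tr}\big((vv^T+v'v'^T)\Xi\big)\le\sqrt{2+2x^2}\,\|\Xi\|_F .
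$$

By (i) and the inequality $2/(1+x^2)\ge2-x$, both scores exceed $u$ with probability at most $p^{u^2j}e^{-(2u^2-o(1))\Lambda}$.

The fraction of pairs with $|T\cap T'|=j$ is at most $\binom kj(k/|F|)^j$. So the number $V$ of sets $T$ with $\xi(z_T)>u$ satisfies

$$
\frac{\mathbb EV^2}{(\mathbb EV)^2}\le e^{o(\Lambda)}\sum_j\binom kj\Big(\frac{kp^{u^2}}{|F|}\Big)^j\le2^ke^{o(\Lambda)}=e^{o(\Lambda)}.
$$

Hence $\mathbb P(V>0)\ge e^{-o(\Lambda)}$.

On the convex set $\{y:\|My\|\le2\sqrt n\}$, the function $\xi$ is $2/\sqrt\Lambda$-Lipschitz. Extend it to a function $\tilde\xi$ on $\mathbb R^n$ with the same constant. By Gaussian concentration, all the $z_T$ lie in that set except with probability $e^{\Lambda-n/(2\|M\|^2)}\le e^{-\Lambda}$.

The variable $\Phi=\max_T\tilde\xi(z_T)$ is $2/\sqrt\Lambda$-Lipschitz in the noise. Therefore

$$
\mathbb P(|\Phi-\mathbb E\Phi|\ge\varepsilon)\le2e^{-\varepsilon^2\Lambda/8}.
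$$

Since $\mathbb P(\Phi>u)\ge e^{-o(\Lambda)}$, we must have $\mathbb E\Phi\ge u-o(1)$. Thus $\Phi\ge u-o_{\mathbb P}(1)$, and we let $u$ increase to $c$. ∎

Call a filter *admissible* if, for some constant $C$, w.h.p.

$$
\sqrt n\,\|M\|\le(\log n)^C\|M\|_F\qquad\text{and}\qquad0\le\sigma^TM\sigma\le C\sqrt n\,\|M\|_F .
$$

**Theorem 1 (Threshold of a filter).** Let $M$ be admissible and fix $\varepsilon>0$. Let $\hat T$ maximize $y_T^TMy_T$ over $k$-sets, up to an error $o_{\mathbb P}(\|M\|_F\sqrt\Lambda)$.

(i) If $\kappa\Gamma(M)\ge1+\varepsilon$ w.h.p., then $\hat T$ succeeds.

(ii) If $\kappa\Gamma(M)\le1-\varepsilon$ w.h.p., then $\hat T$ fails.

*Proof.* Condition on $(A,\sigma)$ and scale $M$ so that $\|M\|_F^2=n$. Passing to a subsequence, we may assume $\Gamma(M)\to\Gamma$. By (2),

$$
\gamma\,\sigma^TM\sigma/\Delta\to\theta:=(a-b)\sqrt{\kappa\Gamma}.
$$

For a $k$-set $T$, put $U=T\cap S$ and $x=|U|/k$. Then $y_T=x\sqrt\gamma\,\sigma+z_T$. A Gaussian tail bound gives

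$$
\mathbb P(|\sigma^TMz_T|>\|M\|\Delta)\le2e^{-2\Lambda}.\tag{9}
$$

There are at most $e^\Lambda$ sets $T$, and $\sqrt\gamma\,\|M\|\to0$. Hence, uniformly in $T$,

$$
\xi(y_T)=\theta x^2+\xi(z_T)+o_{\mathbb P}(1).\tag{10}
$$

Lemma 5(ii), applied to $F=S^c$ and $F=S$, yields

$$
\xi(y_{\hat T})\ge\max\{a,\theta+b\}-o_{\mathbb P}(1).\tag{11}
$$

For an upper bound, first let $0<x<1$. Form $\Xi$ from $Z=[z_U,z_{T\setminus U}]$. For integers $l\ge k$ and $j\ge0$ we have $\binom lj\le(l/k)^je^k$. So, for a given $x$, the numbers of choices of $U$ and of $T$ are at most

$$
e^{(b^2x+o(1))\Lambda}\qquad\text{and}\qquad e^{(b^2x+a^2(1-x)+o(1))\Lambda}.
$$

The entry $\Xi_{11}$ depends only on $U$. Lemma 5(i) and union bounds give, uniformly in $T$,

$$
\Xi_{11}\le b\sqrt x+o_{\mathbb P}(1),\qquad\|\Xi\|_F^2\le b^2x+a^2(1-x)+o_{\mathbb P}(1).
$$

With $v=(\sqrt x,\sqrt{1-x})^T$ we have $z_T=Zv$. Consequently

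$$
\theta x^2+\xi(z_T)=v^T(\Xi+\theta xe_1e_1^T)v\le\|\Xi+\theta xe_1e_1^T\|_F\le\sqrt{\varphi(x)}+o_{\mathbb P}(1),\tag{12}
$$

where

$$
\varphi(x)=\theta^2x^2+2\theta bx^{3/2}+b^2x+a^2(1-x).
$$

For $x\in\{0,1\}$, the final bound in (12) follows directly from the union bound for $\xi(z_T)$.

The function $\varphi$ is convex, so $\varphi(x)\le(1-x)a^2+x(\theta+b)^2$. Compare this with (10)–(12). The overlap $x$ of $\hat T$ must tend to one if $\theta+b>a$, and to zero if $\theta+b<a$. These are the cases $\kappa\Gamma>1$ and $\kappa\Gamma<1$. ∎

**Theorem 2 (Critical budget).**

(i) If $\kappa<1-\tau$, every stable selector with budget $k$ fails. If moreover $\alpha+\beta<1$, then $\hat T\cap S=\emptyset$ w.h.p.

(ii) If $\kappa>(1-\tau)_+$, Algorithm 1 succeeds for every sufficiently large fixed $D$.

*Proof.* (i) Choose $\Gamma'>1/(1-\tau)$ with $\kappa\Gamma'<1$. Put $\theta=(a-b)\sqrt{\kappa\Gamma'}$, so that $0<\theta<a-b$. For each fixed $q>1$, Lemmas 1 and 4 together with (2) give, uniformly in $1\le j\le k$,

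$$
\mathbb P(|\hat T\cap S|=j,\ \sigma\in\mathcal G\mid A)\le K\binom sj\,p^{\,j\left[(q-1)\theta^2j/k-(1-1/q)a^2+o(1)\right]}.\tag{13}
$$

Fix $\delta>0$ and consider $j\ge\delta k$. Then $\binom sj\le(es/(\delta k))^j=p^{j(b^2+o(1))}$. With $q=a/\theta$, the bracket in (13) is at most $-(a-\theta)^2+o(1)$.

Since $a-\theta>b$, the right side of (13) is at most $Kp^{-cj}$ for some $c>0$. Sum over $j$, and recall that $K$ is bounded in probability and $\sigma\in\mathcal G$ w.h.p. This gives $\mathbb P(|\hat T\cap S|\ge\delta k)\to0$.

Now suppose $\alpha+\beta<1$, which means $\alpha<a^2$. Choose $q$ large and then $\delta$ small, so that

$$
\alpha+(q-1)\theta^2\delta<(1-1/q)a^2 .
$$

Using $\binom sj\le s^j$, the right side of (13) is again at most $Kp^{-cj}$ for $1\le j\le\delta k$. Together with the previous range, this excludes every $j\ge1$.

(ii) By Lemma 2, $M_D$ is admissible and $\Gamma(M_D)\to\Gamma_D$. As $D$ grows, $\Gamma_D$ increases to $1/(1-\tau)$ if $\tau<1$, and to infinity otherwise. So $\kappa\Gamma_D>1$ for large $D$, and Theorem 1 applies. ∎

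Some restriction on the selector is necessary in (i). When $k$ is much smaller than $s$, one could select with a larger budget and then discard features. That procedure is not stable.

## 4 Application to GNMF-$\ell_{20}$

Theorem 2(i) applies to (1) for every rank and every $\lambda$. We now show that the Laplacian penalty can need much more. Let $N$ be the number of connected components of the graph, and put

$$
\kappa_L=\max\{1-d/2,\ e^{-d}\}.
$$

The number $N$ is at least $n$ minus the number of edges, and at least the number of isolated vertices. By Lemma 2,

$$
N/n\ge\kappa_L-o_{\mathbb P}(1).\tag{14}
$$

### 4.1 The rank-one model

On the informative rows, the signal in $X$ is $\mathbf 1(\mu\Pi\sigma+\omega\mathbf 1)^T$. So $r=1$ is its true rank.

**Theorem 3 (Threshold of the Laplacian penalty).** Let $r=1$, and let $\lambda\ge0$ depend arbitrarily on $p$ and $A$. Let $\hat T$ be the support of $W$ at a global minimizer of (1).

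(i) Both conclusions of Theorem 1 hold for $\hat T$, with $M=(I+2\lambda L)^{-1}-\mathbf 1\mathbf 1^T/n$.

(ii) If $\kappa<\kappa_L$, then $\hat T$ fails.

(iii) If $\eta=1$, $d\le1$, $\lambda\to\infty$ and $\kappa>1-d/2$, then $\hat T$ succeeds.

*Proof.* (i) The eigenvalues of $M$ lie in $[0,1]$, and at least $N-1$ of them equal one. Hence

$$
N-1\le\|M\|_F^2\le n,\qquad0\le\sigma^TM\sigma\le n.\tag{15}
$$

By (14), $M$ is admissible.

Work on the event $X>0$. The matrix $G=(I+2\lambda L)^{-1}$ is entrywise nonnegative, being the inverse of a nonsingular M-matrix. For a unit vector $W=w\ge0$, the unconstrained minimizer in $H$ is $w^TXG$, which is therefore feasible. The resulting value of (1) is

$$
\tfrac12\|X\|_F^2-\tfrac12w^TXGX^Tw .
$$

By the Perron–Frobenius theorem, $\hat T$ has exactly $k$ elements and maximizes $\lambda_{\max}(X_TGX_T^T)$ over $k$-sets.

Put $e=\mathbf 1/\sqrt k\in\mathbb R^k$ and $\zeta=\omega^2nk$. Since $G\mathbf 1=\mathbf 1$,

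$$
X_TGX_T^T=\zeta ee^T+B_T+\operatorname{Tr}(M)I,\qquad B_T=Y_TMY_T^T-\operatorname{Tr}(M)I .
$$

For a fixed unit vector $w\in\mathbb R^k$, we have $Y_T^Tw=c\sigma+z$ with $c^2\le\gamma$ and $z$ standard Gaussian. By (2), (9) and Lemma 5(i), $|w^TB_Tw|=O(\Delta)$ except with conditional probability $3e^{-2\Lambda}$. A union bound over all $T$ and a $1/4$-net of at most $9^k$ unit vectors gives $\max_T\|B_T\|=O(\Delta)$ w.h.p.

If a unit vector $w$ has a component of length $h$ orthogonal to $e$, then

$$
w^T(\zeta ee^T+B_T)w\le\zeta+e^TB_Te+2h\|B_T\|-h^2(\zeta-2\|B_T\|).
$$

Maximize over $h$ and use $\Delta/\zeta\to0$. Taking $w=e$ for the reverse inequality, we obtain, uniformly in $T$,

$$
\lambda_{\max}(X_TGX_T^T)=\zeta+y_T^TMy_T+o_{\mathbb P}(\Delta).
$$

So $\hat T$ is an approximate maximizer in the sense of Theorem 1.

(ii) By (14) and (15), $\Gamma(M)\le n/(N-1)\le1/\kappa_L+o_{\mathbb P}(1)$. Apply (i).

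(iii) Here $L\sigma=0$, so $\sigma^TM\sigma=n-(\mathbf 1^T\sigma)^2/n=n-O_{\mathbb P}(1)$.

For $d\le1$ the tree $\mathcal T$ is almost surely finite. Given $\varepsilon>0$, Lemma 2 provides a constant $C$ such that, w.h.p., all but $\varepsilon n$ vertices lie in tree components of size at most $C$.

The squared degrees sum to $O(n)$. By Cauchy–Schwarz, the remaining vertices meet $O(\sqrt\varepsilon\,n)$ edges. A tree has one more vertex than it has edges, so there are at most $(1-d/2+O(\sqrt\varepsilon))n$ small trees.

On the small trees, the nonzero eigenvalues of $L$ are bounded below in terms of $C$. As $\lambda\to\infty$, each such tree contributes $1+o(1)$ to $\|G\|_F^2$. The other components contribute at most $\varepsilon n$ in total.

Since $\varepsilon$ is arbitrary, $\|M\|_F^2\le(1-d/2+o_{\mathbb P}(1))n$. Hence $\Gamma(M)\ge1/(1-d/2)-o_{\mathbb P}(1)$, and (i) applies. ∎

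### 4.2 Other spectral models

Call a selector *spectral* if it has two properties. It uses the rows only through $\Pi y_i$. Its output is also unchanged when all rows are transformed by one orthogonal map $O$ with $OL=LO$ and $O\mathbf 1=\mathbf 1$.

An example is (1) at any rank with the sign constraint on $H$ dropped. The penalty may then be $\operatorname{Tr}(H\psi(L)H^T)$ for any function $\psi\ge0$.

**Theorem 4 (Limit of spectral selectors).** If $\eta=1$ and $\kappa<\kappa_L$, every stable spectral selector fails.

*Proof.* Condition on $(A,\sigma)$. The space $\mathcal V=\ker L\cap\mathbf 1^\perp$ has dimension $n'=N-1$ and contains $\Pi\sigma$. Every orthogonal map of $\mathcal V$, extended by the identity, is an allowed $O$. So the law of $\hat T$ is unchanged if $\Pi\sigma$ is replaced by

$$
\frac{\|\Pi\sigma\|}{\sqrt{n'}}\sum_{l=1}^{n'}\sigma'_lv_l,
$$

where $(v_l)$ is an orthonormal basis of $\mathcal V$ and $\sigma'$ is uniform on $\{\pm1\}^{n'}$.

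The components of the centered rows orthogonal to $\mathcal V$ are i.i.d. noise, and we absorb them into the keys. The coordinates in $\mathcal V$ follow our model with no graph, $n'$ samples and amplitude $\mu'=\mu\|\Pi\sigma\|/\sqrt{n'}$.

W.h.p., $n'\mu'^4=(1+o(1))(n/N)\,n\mu^4$. By (14), every subsequential limit of the new ratio $k/k_0$ lies in $[\kappa,\kappa/\kappa_L]\subset(0,1)$. Theorem 2(i) with $d=0$ applies. ∎

Table 1 collects the results for within-cluster graphs.

**Table 1.** Critical value of $k/k_0$ when $\eta=1$.

| Selector | $d\le1$ | $d>1$ |
|---|---|---|
| Best stable selector ignoring the graph | $1$ | $1$ |
| GNMF-$\ell_{20}$ with $r=1$ and the best $\lambda$ | $1-d/2$ | at least $\kappa_L>0$ |
| Best stable selector | $1-d$ | $0$ |

The loss comes from how the components $C$ of the graph are weighted. For large $\lambda$, the Laplacian filter scores a centered vector $y$ by $\sum_C(\sum_{u\in C}y_u)^2/|C|$. For large $D$, the distance filter scores it by $\sum_C(\sum_{u\in C}y_u)^2$. The Laplacian therefore underweights large components, whose means are the most reliable.

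## 5 Conclusion

Selection under an $\ell_{2,0}$ constraint has an all-or-nothing transition in the budget. A block model graph multiplies the best critical budget by exactly $(1-\tau)_+$, so it helps even when it is too weak to reveal the clusters by itself. On within-cluster graphs with $d\le1$, the Laplacian penalty obtains half of this saving.

The results concern two clusters and a graph that is independent of the feature noise. They do not cover a nearest-neighbor graph built from all $p$ features. The success statements concern global optimizers, which a local method such as PALM need not find. For (1) with $r\ge2$ and both sign constraints, Theorem 2(i) gives a lower bound, but the exact threshold remains open.
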